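# Learning to Report When Audits Exactly Offset the Reward for Silence

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that is paid for completed tasks can learn not to report unsafe ones. Casheekar and Tangirala gave an audit condition under which exact policy-gradient updates lead such a team back to universal reporting. They showed that it is also necessary near universal silence, except in boundary cases where a group's deterrence equals its remaining load. We settle every boundary case. For gradient ascent and for natural-gradient ascent, we give a polynomial-time elimination procedure that finds exactly the groups that learn to report from near universal silence, for every game, grouping, allocation and constant step size. The two updates need different conditions. Natural-gradient ascent recovers from every interior start exactly when universal reporting is the only local maximum. Gradient ascent recovers under strictly more allocations. Its outcome depends on the ratios of the groups' learning rates, and it can be decided at arbitrarily deep iterated-logarithm time scales.

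## 1 Introduction

When several agents can see and stop an unsafe task, their reports are a natural source of oversight. A shared reward for completed work discourages these reports, and fines for silence encourage them. An auditor who inherits a silent team needs to know which audits will make further training undo the silence.

Casheekar and Tangirala [2] study this question for groups of agents that share policies. Their strict elimination procedure repeatedly removes a group whose deterrence exceeds its remaining load. Their main theorem has two parts. If every group is removed, exact updates reach universal reporting. If every remaining group has deterrence strictly below its load, those groups stay silent when they start close enough to silence. The theorem leaves open what happens when a remaining group's deterrence equals its load.

These *ties* are where cost minimization leads. When the infimum of the certifying budgets is positive, a limit of certifying allocations whose budgets approach it satisfies neither part of the theorem, because both hypotheses are open conditions. We remove the exception.

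1. We give an audit condition for each update that is both necessary and sufficient for recovery, and we identify the groups that stay silent when it fails (Theorem 1). It can be checked in polynomial time and does not depend on the step size.
2. The conditions for the two updates differ. In the balanced games of [2], gradient ascent recovers at the infimum budget and natural-gradient ascent does not (Proposition 2 and Corollary 3). For gradient ascent, no fixed number of the time scales $\log t,\log\log t,\ldots$ decides every tie (Proposition 4).
3. Strict elimination also has a characterization with no exceptions. It succeeds exactly when recovery takes the smallest possible order of time (Proposition 5).

The difficulty lies in gradient ascent. A tied group can learn to report so slowly that its residual silence keeps other tied groups silent forever. We describe this interaction with a flow whose asymptotics are due to Haiden, Katzarkov, Kontsevich and Pandit [5]. Our contribution is the elimination rules and the proof that they decide the discrete updates, including every case of equality.

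## 2 The reporting game

We use the model of [2] in one unsafe context. Each task $e$ in a finite set has a benefit $b_e>0$ and a nonempty set $W_e$ of witnesses. It completes if all its witnesses are silent. The agents are partitioned into a finite set $\mathcal G$ of groups, and the members of group $g$ are independently silent with probability $p_g$. Base costs and audits give the group a total expected cost of silence $D_g\ge0$, its *deterrence*. Writing $[j]$ for the group of agent $j$, the expected team reward and its derivatives are

$$J(p)=\sum_e b_e\prod_{j\in W_e}p_{[j]}-\sum_gD_gp_g,$$

$$u_g(p):=\partial_gJ(p)=\sum_e b_e\sum_{i\in W_e\cap g}\ \prod_{j\in W_e\setminus\{i\}}p_{[j]}-D_g.\tag{1}$$

Each $u_g$ is nondecreasing in every coordinate.

Let $p_g=\sigma(\theta_g)$ with $\sigma$ the sigmoid, and put $x_g=1-p_g$. Fix a step size $\eta>0$ and scalings $\lambda_g>0$, and put $\eta_g=\eta\lambda_g$. All groups update simultaneously by one of

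$$\theta_g^{t+1}=\theta_g^t+\eta_g\,p_g^tx_g^t\,u_g(p^t)\qquad\text{(gradient ascent)},$$

$$\theta_g^{t+1}=\theta_g^t+\eta_g\,u_g(p^t)\qquad\text{(natural-gradient ascent)}.$$

All starts are interior, so all logits are finite. The team *recovers* if $p^t\to0$.

For $S\subseteq\mathcal G$, let $\mathbf 1_S$ be the corner at which exactly the groups in $S$ are silent. Write

$$u_g(S)=u_g(\mathbf 1_S),\qquad H_{gh}(S)=\partial_g\partial_hJ(\mathbf 1_S)\ge0 .$$

For $g\in S$, the number $u_g(S)$ is the remaining load of [2] minus $D_g$. A group, inside or outside $S$, is *tied* if $u_g(S)=0$. Groups $g$ and $h$ are *neighbors* if $H_{gh}(S)>0$. This means that some task has two distinct witnesses, one in $g$ and one in $h$, and all its other witnesses belong to groups in $S$. A group can be its own neighbor.

## 3 When tied audits lead to reporting

### 3.1 Why a tie depends on the update

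Take $J=p_1p_2-p_1-p_2/2$. At universal silence, group 1 is tied and group 2 strictly prefers silence. Since $u_1=-x_2$, group 1 is pushed toward reporting only by the rare reports of group 2.

Under natural-gradient ascent, $x_2$ decays geometrically and the total push is finite. Under gradient ascent, $x_2$ decays like $1/t$ while group 2 prefers silence, so the total push is infinite and group 1 eventually reports. In a larger game, groups that are learning to report also push their neighbors toward silence. An exact condition must compare these vanishing forces.

### 3.2 An exact audit condition

Both procedures start from $S=\mathcal G$ and only remove groups with $u_g(S)\le0$. By monotonicity, $u_r(S)\le0$ for every removed group $r$ at every later stage. We use four classes:

$$P=\{g\in S:u_g(S)>0\},\qquad T=\{g\in S:u_g(S)=0\},$$

$$Z=\{r\notin S:u_r(S)=0\},\qquad N=\{r\notin S:u_r(S)<0\}.$$

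The *tie graph* has an arc $(g,r)$ for each pair of neighbors $g\in T$ and $r\in Z$. A group is *linked* if it is an endpoint of an arc. Following the iterated weight grading of [5], we give each linked group a sequence of *weights* $w_v^1,w_v^2,\ldots$. The vector $w^1$ solves

$$\text{minimize }\sum_v w_v^2/\lambda_v\quad\text{subject to }w_g-w_r\ge1\text{ for every arc }(g,r).\tag{2}$$

A *multiplier vector* is a nonnegative flow on the tight arcs whose net outflow at each $v$ is $w_v^1/\lambda_v$. One exists by the optimality conditions for (2).

To pass to the next level, delete the slack arcs and contract every arc that is positive in some multiplier vector. A contracted vertex has $1/\lambda$ equal to the sum of $1/\lambda_v$ over its members. Solving (2) on the new graph gives $w^2$, with each group inheriting the weight of its vertex, and so on. The graphs stay acyclic (Appendix A.3), and each level with an arc contracts at least one. Once no arcs are left, all further weights are zero. Unlinked groups have all weights zero.

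Both procedures apply the strict rule of [2] whenever it is available.

> **(R1)** Remove a group $g\in S$ with $u_g(S)<0$.

When it is not, the procedure for natural-gradient ascent uses one more rule.

> **(R2°)** Remove two neighbors $g,h\in T$, where $g=h$ is allowed.

The procedure for gradient ascent instead uses either of the following.

> **(R2)** Remove two neighbors $g,h\in T$, where $g=h$ is allowed, if the first term of $(w_g^j+w_h^j)_{j\ge1}$ that differs from $1$ is less than $1$.
>
> **(R3)** Remove a group $g\in T$ that has at least one neighbor and no tied neighbor, if
> $$\sum_{v\text{ a neighbor of }g}\frac{H_{gv}(S)}{\lambda_v\,u_v(S)}\ge0 .$$

All quantities are recomputed after each removal. The set at which no rule applies is the *residue* of the update.

**Theorem 1 (Recovery with ties).** *Fix either update, with any step size and scalings, and let $S$ be its residue.*

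*(a) From every start, $p_r^t\to0$ for every $r\notin S$.*

*(b) For every $\varepsilon\in(0,1)$ there is a $\beta>0$ with the following property. If $p_g^0>1-\beta$ for $g\in S$ and $p_r^0\ge\varepsilon$ for $r\notin S$, then $p^t$ converges, and $p_g^t\ge1-\varepsilon$ for all $g\in S$ and all $t$. Every untied or linked group in $S$ has limit $1$. The assumption on $r\notin S$ is not needed for natural-gradient ascent, or when $S$ contains no tied group.*

*(c) If $S$ is empty, every start recovers. Otherwise no start in some neighborhood of universal silence recovers. The residue does not depend on $\eta$ or on the order of removals, and for rational data it is computable in polynomial time.*

When strict elimination leaves no tied group in $S$, none of the new rules applies, and the statement reduces to Theorem 1 of [2].

Appendix A gives the proof. To see where (R3) comes from, note that under gradient ascent an untied group $v$ lies about $1/(\eta_v|u_v(S)|t)$ from its end of the interval. The sum in (R3) compares the resulting forces on $g$. In (R2), the weights describe the logits of linked groups, which grow like $w^1\log t+w^2\log\log t+\cdots$ when interactions within $T$ are ignored. The rule applies when the ignored interaction $x_gx_h$ has an infinite sum. In both rules, equality is resolved in favor of reporting, because movement toward reporting reinforces itself.

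### 3.3 The role of the update and the scalings

For natural-gradient ascent, the condition depends only on the shape of $J$. Local maxima below are taken on the cube $[0,1]^{\mathcal G}$ and need not be strict.

**Proposition 2 (Local maxima).** *Let $S$ be the residue of natural-gradient ascent. Then $\mathbf 1_S$ is a local maximum of $J$, and every local maximum $p$ satisfies $p\le\mathbf 1_S$. The residue of gradient ascent is contained in $S$ for all scalings.*

The inclusion can be strict. In a *role game* there are $k\ge2$ groups, every task has one witness in each, and every $D_g$ is positive. Then $J=B\prod_gp_g-\sum_gD_gp_g$ with $B=\sum_eb_e$. The balanced family of [2] with one policy per role has this form.

**Corollary 3 (Role games).** *In a role game, gradient ascent recovers from every start exactly when $\max_gD_g\ge B$. Natural-gradient ascent does so exactly when $\max_gD_g>B$ or at least two groups have $D_g=B$.*

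Suppose each role has base deterrence $D_0\in(0,B)$, prices are equal, and audit caps do not bind. The infimum budget buys $B-D_0$ units of deterrence. Spending it on one role makes gradient ascent recover. No way of spending it makes natural-gradient ascent recover from near silence.

The scalings can also decide the outcome. Let group 1 have two agents and group 2 have one, with

$$J=p_1^2+p_1p_2-2p_1-p_2 .$$

Universal reporting is the unique optimum. Rule (R3) removes group 2, after which both groups are tied and group 1 is its own neighbor. Its weights are $\lambda_1/(\lambda_1+\lambda_2),0,0,\ldots$. Gradient ascent therefore recovers from every start exactly when $\lambda_1\le\lambda_2$. Otherwise every start near silence converges to $(1,0)$. This point is not even a local maximum, since $J(1-s,0)=-1+s^2$.

**Proposition 4 (Unbounded depth).** *For every $d\ge1$ there is a game with two witnesses per task, and a family of scalings indexed by $s>0$, such that gradient ascent recovers from every start exactly when $s\le1$. The outcome is decided by (R2) at a group that is its own neighbor and has weights*

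$$\underbrace{\tfrac12,\ldots,\tfrac12}_{d-1},\ \tfrac{s}{1+s},\ 0,\ 0,\ldots$$

### 3.4 The time cost of a tie

Start every group at $1-\beta$, and let $\tau(\beta)\le\infty$ be the first time at which every $p_g$ is below $1/2$. We fix the game, step size and scalings, and let $\beta\to0$.

**Proposition 5 (Recovery time).**

*(a) If (R1) alone removes every group, then $\tau=\Theta(\log(1/\beta))$ for natural-gradient ascent and $\tau=\Theta(1/\beta)$ for gradient ascent.*

*(b) Otherwise $\tau=\Omega(1/\beta)$ and $\tau=\Omega(1/\beta^2)$, respectively.*

*(c) In a role game with $D_1=B$ and all other $D_g<B$, gradient ascent has $e^{\Omega(1/\beta)}\le\tau<\infty$.*

Theorem 1 also describes audits near a tie. Fix a small $\beta$ and let the deterrence vector tend to $D$. Each iterate is continuous in the deterrence. Thus $\tau(\beta)$ stays bounded if the residue at $D$ is empty, and it tends to infinity otherwise.

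## 4 Related work

The model, rule (R1), and the induction along a removal order come from [2]. Eliminating from the greatest profile is standard in games with strategic complementarities [11]. Comparison with upper and lower solutions is standard for monotone systems [12].

Regularized learning eliminates iteratively strictly dominated strategies and is attracted to strict equilibria [10]. With partial information, stability is closely tied to strictness [4]. For weak dominance, the classical result on replicator dynamics is an alternative: either the dominated strategy vanishes or the opponents' strategies that expose it do [14]. Theorem 1 determines what happens in the reporting game. The mechanism behind (R2°), in which two weakly dominated actions undermine each other, appears in a two-player example of [3].

The $1/t$ rate of softmax gradient ascent is familiar from [9]. Li, Lai and Wang [8] give traps and sufficient certificates for sampled gradient updates with a common reward. Anagnostides et al. [1] give worst-case time lower bounds in potential games. Neither gives a necessary and sufficient condition for recovery.

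Program (2) and the flow asymptotics in Lemma S3 are due to [5]. Soudry et al. [13] obtain related iterated logarithms for gradient descent on separable data. These results concern sums of exponentials with positive coefficients. In our problem, neighbors in $T$ add terms of the opposite sign, and we decide when those terms destroy the asymptotic solution. The averaging estimate used for this is in the spirit of work on consensus with reciprocal interactions [6].

## 5 Discussion

Away from ties, the two updates agree on which groups leave silence. At a tie, an audit guarantee must specify the update and, for gradient ascent, the relative learning rates. Since recovery at a tie is slow, our results give a reason to keep positive margins even where convergence does not require them.

The results concern exact updates with separate unbounded logits, as does the theorem they extend. We make no claim about sampled updates or PPO, and we do not describe the whole basin of universal reporting when the residue is nonempty.

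## Appendix A Proofs

The positive constants $c,C$ may change between lines. They depend on the game, step size and scalings. In the proof of Theorem 1(a) they may also depend on the trajectory, and estimates in $t$ are meant for all large $t$. For the current set $S$, write $H_{gh}=H_{gh}(S)$ and

$$X_v=\sum_{h\in S}H_{vh}x_h,\qquad \nu=\sum_{r\in N}p_r .$$

### A.1 Derivative bounds and natural-gradient ascent

**Lemma S1.** *At any set $S$ reached by either procedure, the following hold throughout the cube:*

$$u_v(S)-X_v\le u_v(p)\le u_v(S)-cX_v+C\sum_{r\notin S}p_r\qquad(v\in\mathcal G),\tag{S1}$$

$$u_g(p)\le-cX_g+\sum_{r\in Z}H_{gr}p_r+C\nu\qquad(g\in T),\tag{S2}$$

$$u_r(p)\le-X_r+CX_r^2+C\nu\qquad(r\in Z),\tag{S3}$$

$$u_g(p)\le-X_g+CX_g^2+\sum_{r\in N}H_{gr}p_r+C\nu\sum_{r\notin S}p_r\qquad(g\in T\text{ unlinked}),\tag{S4}$$

$$u_g(p)\ge-X_g+\sum_{r\notin S}H_{gr}p_r\max\{0,1-CX_r\}\qquad(g\in T).\tag{S5}$$

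*Proof.* We first show that a task with no witness in $N$ has at most one witness in $Z$. Suppose it has two. Consider the first step that removes one of its witness groups, say $r\in Z$, and let $S'$ be the set just before that step. A monomial of $u_r$ from this task equals one at $\mathbf 1_{S'}$. It equals zero at $\mathbf 1_S$, because of the other witness in $Z$. Hence $u_r(S)<u_r(S')\le0$, a contradiction.

Now sort the monomials of $u_v$ in (1) by their degree in the removed variables. For $a_i\in[0,1]$,

$$\max\Big\{\max_ia_i,\ \sum_ia_i-\Big(\sum_ia_i\Big)^2\Big\}\le1-\prod_i(1-a_i)\le\sum_ia_i .$$

So the part of degree zero, including $-D_v$, lies between $u_v(S)-X_v$ and $u_v(S)-\max\{cX_v,X_v-CX_v^2\}$.

The monomials of degree one with removed variable $p_r$ have total coefficient $H_{vr}$. If $v\in S$, their other variables belong to neighbors of $r$ in $S$, so the product of those variables is at least $1-CX_r$.

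By the first paragraph, if $v\in S$ then every monomial of degree at least two contains a variable from $N$. If $v\in Z$, every monomial of positive degree does. Adding the parts gives all five bounds. ∎

*Proof of Theorem 1(a) and (b) for natural-gradient ascent.* We show by induction along the removals that removed probabilities decay geometrically. If (R1) removes $g$, then (S1) gives $u_g(p^t)\le-c$, as required. If (R2°) removes $g,h$, then (S1) bounds $u_g(p^t)$ and $u_h(p^t)$ above by a summable sequence. Both logits are bounded above, so $x_g^t,x_h^t\ge c$. A second use of (S1) gives $u_g(p^t),u_h(p^t)\le-c$. This proves (a).

At the residue, $S=P\cup T$ and no group in $T$ has a neighbor in $T$. Start with $\theta_g^0\ge L+1$ on $S$, with $L$ large. While all these logits are at least $L$, (S1) gives $u_h(p^t)\ge u_h(S)/2$ for $h\in P$, so $x_h^t\le e^{-L-ct}$. For $g\in T$ it then gives $u_g(p^t)\ge-Ce^{-L-ct}$. For large $L$, the total decrease of $\theta_g$ is less than one. By induction on $t$, all logits in $S$ stay at least $L$. Those in $P$ tend to infinity. Those in $T$ converge, since their increments are bounded on both sides by summable sequences. ∎

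### A.2 Gradient ascent and untied neighbors

Sections A.2 to A.5 concern gradient ascent. For one coordinate put

$$y=2\theta+2\sinh\theta=2\theta+1/x-1/p .$$

As a function of $\theta$, it satisfies $y'=1/(px)$ and $|y''|\le y'$. Also $px\le2/|y|$. The mean value theorem gives

$$y_v^{t+1}-y_v^t=\eta_vu_v(p^t)\chi_v^t,\qquad|\log\chi_v^t|\le|\theta_v^{t+1}-\theta_v^t|\le\frac{C}{1+|y_v^t|}.\tag{S6}$$

In particular, $c\le\chi_v^t\le C$. For $Y\ge2$, the formula for $y$ gives

$$y\le Y\ \Rightarrow\ x\ge\frac1{Y+2},\qquad\quad y\le-Y\ \Rightarrow\ p\le\frac1{Y-2\log Y}.\tag{S7}$$

The second implication uses $\theta\ge\log p$. Consequently, $u_v(p^t)\le-c$ implies $p_v^t=O(1/t)$, and $u_v(p^t)\le-c/t$ implies $p_v^t=O(1/\log t)$.

**Lemma S2.** *Suppose $u_v(p^t)\le\kappa+\epsilon_t$, where $\kappa\ne0$ and $\epsilon_t$ is $C/\log t$, or $-c/\log\log t$, or a constant in $(-|\kappa|,0)$. Then*

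$$y_v^t\le\eta_vt\,(\kappa+\epsilon_t+o(|\epsilon_t|)).$$

*Proof.* The partial sums of $\epsilon_t$ are $(1+o(1))t\epsilon_t$, and $\sqrt t=o(t|\epsilon_t|)$. If $\kappa<0$, then $y_v^t\le-ct$, so $\chi_v^t=1+O(1/t)$. Summing (S6) leaves an error $O(\log t)$. If $\kappa>0$, sum from the last time up to $t$ at which $y_v\le\sqrt t$. After the first step, $\chi_v\le1+C/\sqrt t$, so the error is $O(\sqrt t)$. ∎

We prove Theorem 1(a) by induction along the removals, with the hypothesis

$$p_r^t=O(1/\log t)\qquad(r\notin S).\tag{S8}$$

By (S1), it implies $p_v^t=O(1/t)$ whenever $u_v(S)<0$. This handles (R1) and gives $\nu^t=O(1/t)$.

*Rule (R3) preserves (S8).* Let the rule remove $g$. By (S1), every neighbor $v$ satisfies $u_v(p^t)\le u_v(S)+C/\log t$. Lemma S2 and (S7) give, for neighbors $h\in P$ and $r\in N$,

$$x_h^t\ge\frac{1-C/\log t}{\eta_hu_h(S)\,t},\qquad p_r^t\le\frac{1+C/\log t}{\eta_r|u_r(S)|\,t}.$$

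By monotonicity, we may substitute these bounds before applying (S4). The terms of order $1/t$ have a nonpositive sum by (R3), so $u_g(p^t)\le C/(t\log t)$. Hence $y_g^t\le C\log\log t$ and $x_g^t\ge c/\log\log t$.

Neighbors in $N$ contribute negative terms to the sum in (R3), so $g$ has a neighbor $h\in P$. Now (S1) gives $u_h(p^t)\le u_h(S)-c/\log\log t$. By Lemma S2, the numerator in the bound on $x_h^t$ improves to $1+c/\log\log t$. Therefore

$$u_g(p^t)\le-\frac{c}{t\log\log t}.$$

The sum diverges, so $p_g^t\to0$. Then $u_h(p^t)\le u_h(S)-c$, and the same calculation gives $u_g(p^t)\le-c/t$. Thus $p_g^t=O(1/\log t)$. ∎

### A.3 The flow on the tie graph

For an arc $\alpha=(g,r)$, write $d_\alpha(z)=z_g-z_r$ and $H_\alpha=H_{gr}$. Let $\Psi(z)=\sum_\alpha H_\alpha e^{-d_\alpha(z)}$. Gradients, Hessians and projections refer to the inner product $\langle z,z'\rangle=\sum_vz_vz'_v/\eta_v$. On the tie graph, $f=-\nabla\Psi$ is

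$$f_g(z)=\eta_g\sum_rH_{gr}e^{z_r-z_g}\quad(g\in T),\qquad f_r(z)=-\eta_r\sum_gH_{gr}e^{z_r-z_g}\quad(r\in Z),$$

where the sums run over arcs. Adding the same constant to all coordinates leaves $f$ unchanged.

Let $\ell_1(t)=\log t$ and $\ell_{j+1}=\log\ell_j$. The expansion in the next lemma is a special case of the asymptotic theorem of [5]. We include a proof, following their method of approximate solutions, to obtain the form we need.

**Lemma S3.** *On any finite acyclic directed multigraph with positive $H_\alpha$ and $\eta_v$, the weights are well defined. Every solution of $\dot z=-\nabla\Psi(z)$ satisfies*

$$z(t)=\sum_jw^j\ell_j(t)+O(1),\qquad e^{-d_\alpha(z(t))}=O(1/t)\ \text{ for every arc }\alpha .$$

*Proof.* Solutions exist for all positive times, because a convex gradient flow has nonincreasing speed. We use induction on the number of arcs. The case with no arcs is trivial.

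Acyclicity makes (2) feasible. Let $w=w^1$. Averaging multiplier vectors gives one whose support $K_1\ne\varnothing$ contains all their supports. After rescaling it, $\langle w,\cdot\rangle=\sum_{K_1}\mu_\alpha d_\alpha$ with all $\mu_\alpha>0$. Let $K_2$ be the other tight arcs, and let $U$ be the common kernel of the $d_\alpha$ with $\alpha\in K_1$. Thus $U$ is the space of functions on the contracted graph.

The contracted graph, with arcs $K_2$, has no loop or directed cycle. Otherwise the sum of the $d_\alpha$ around it would vanish on $U$, and so be a linear combination of the $d_\alpha$ in $K_1$. We could then put a small positive multiplier on the cycle and compensate on $K_1$, enlarging the support.

Define

$$F(z)=\sum_{K_1}\big(\mu_\alpha d_\alpha(z)+H_\alpha e^{-d_\alpha(z)}\big).$$

This function is invariant under translation by $U$. On $U^\perp$ it is coercive and has a positive definite Hessian. Let $z^*$ be its minimizer there and $Q$ that Hessian at $z^*$. Put $\Psi_2(z)=\sum_{K_2}H_\alpha e^{-d_\alpha(z^*+z)}$, and let $\xi(s)\in U$ solve $\xi'=-\Pi_U\nabla\Psi_2(\xi)$. This is a flow on the contracted graph. By induction, $\xi(s)=\sum_{j\ge2}w^j\ell_{j-1}(s)+O(1)$, and every term of $\Psi_2(\xi(s))$ is $O(1/s)$. Hence $\xi'=O(1/s)$.

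Set

$$\phi(s)=-Q^{-1}\Pi_{U^\perp}\nabla\Psi_2(\xi(s)),\qquad Y=z^*+\xi+\phi .$$

Then $\phi=O(1/s)$ and $\phi'=O(1/s^2)$. Taylor's formula gives

$$Y'+\nabla F(Y)+\nabla\Psi_2(\xi+\phi)=O(1/s^2).$$

For $\hat z(t)=w\log t+Y(\log t)$, the slack arcs contribute $O(t^{-1-c})$ to $\nabla\Psi(\hat z)$. Therefore

$$\frac{d\hat z}{dt}+\nabla\Psi(\hat z)=O\!\left(\frac1{t\log^2t}\right).$$

By convexity of $\Psi$, the distance $\|z-\hat z\|$ grows at most at the rate of this integrable error. So $z=\hat z+O(1)$. Both conclusions hold for $\hat z$, and hence for $z$. ∎

We record three consequences for the tie graph.

First, every linked $g\in T$ has $0<w_g^1<1$, and every linked $r\in Z$ has $-1<w_r^1<0$. Indeed, the multipliers give $w_g^1\ge0\ge w_r^1$. A vertex of nonzero weight lies on a tight arc with a positive multiplier, whose other endpoint also has nonzero weight. So all $|w_v^1|<1$, and the constraints then exclude zero weights. Fix $\gamma\in(0,1)$ smaller than all these $|w_v^1|$. For large $t$, we have $z_g(t)\ge\gamma\log t$ and $z_r(t)\le-\gamma\log t$.

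Second, the arc bound gives $\dot z=O(1/t)$ and $\ddot z=O(1/t^2)$, so

$$z(t+1)=z(t)+f(z(t))+O(t^{-2}).\tag{S9}$$

Third, for linked $g,h\in T$, the integral test for iterated logarithms gives

$$\sum_te^{-z_g(t)-z_h(t)}=\infty\quad\Longleftrightarrow\quad\text{the weight condition in (R2) holds.}\tag{S10}$$

### A.4 Tied neighbors

Assume (S8), and suppose (R1) is unavailable. Let $\pi_t$ be the largest $p_r^t$ over linked $r\in Z$. We bound the trajectory from above without assuming that it stays near $\mathbf 1_S$.

**Lemma S4.** *For all large $t$, the following holds uniformly. Let $\zeta$ be a vector on the linked groups with $\theta_v^t\le\zeta_v$ for each of them. Suppose $\zeta_g\ge(\gamma/2)\log t$ for linked $g\in T$, and $e^{\zeta_r-\zeta_g}\le\kappa$ on every arc, where $1/t\le\kappa\le t^{-1/2}$. Then*

$$\theta_v^{t+1}\le\zeta_v+f_v(\zeta)+C\kappa(\pi_t+t^{-\gamma/2}).$$

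*If $v,h\in T$ are linked neighbors, $c_0\eta_ve^{-\zeta_v-\zeta_h}$ can be subtracted from the right side, for a constant $c_0>0$.*

*Proof.* Let $K$ bound all logit steps, and put $d=\zeta_v-\theta_v^t\ge0$.

Let $v\in T$. If $d\ge K+1$, then $\theta_v^{t+1}\le\zeta_v-1$, which suffices for small $c_0$. Otherwise $\theta_v^t\ge0$, and

$$e^{-\zeta_v}/4\le p_v^tx_v^t\le e^{d-\zeta_v},\qquad p_r^t\le e^{\zeta_r},\qquad x_h^t\ge e^{-\zeta_h}/2$$

for linked $r\in Z$ and $h\in T$. By (S2), the step is at most

$$e^df_v(\zeta)+Ct^{-1-\gamma/2}-c_0\eta_ve^{-\zeta_v-\zeta_h},$$

where the last term is present if a linked neighbor $h\in T$ is given. Since $f_v(\zeta)=O(t^{-1/2})$ and $d\le K+1$, we have $(e^d-1)f_v(\zeta)\le d$. The claim follows.

Let $v\in Z$. Raise $p_g^t$ to $\sigma(\zeta_g)$ for linked $g\in T$, and raise all other coordinates in $S$ to one. This can only raise $u_v$. Apply (S3) at the new point, and use $p_v^tx_v^t\ge e^{\zeta_v-d}(1-\pi_t)^2$. The step is at most

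$$-e^{-d}|f_v(\zeta)|+C\kappa(\pi_t+t^{-\gamma/2}).$$

Finally, $(1-e^{-d})|f_v(\zeta)|\le d$ because $|f_v(\zeta)|\le1$. ∎

*Rule (R2) preserves (S8).* Let the rule remove $g,h$, and write $w=w^1$.

**Step 1. A solution of the flow bounds the trajectory.** This step is empty if there are no linked groups. Take any solution $z$, and let $\Delta_t=\max\{0,\max_v(\theta_v^t-z_v(t))\}$. Apply Lemma S4 with $\zeta=z(t)+\Delta_t\mathbf 1$ and $\kappa=C/t$. With (S9), this gives

$$\Delta_{t+1}\le\Delta_t+C(\pi_t+t^{-\gamma/2})/t .$$

Since $\pi_t\to0$, we get $\Delta_t=o(\log t)$. Then $\pi_t\le t^{-\gamma/2}$, so the errors are summable and $\Delta_t$ is bounded. After adding a constant to $z$, we may assume

$$\theta_v^t\le z_v(t)\quad\text{for every linked }v.\tag{S11}$$

Our next goal is to find an $\epsilon>0$ and arbitrarily large times $t_1$ with

$$x_h^{t_1}\ge t_1^{\,w_g-1+\epsilon},\qquad x_g^{t_1}\ge t_1^{\,w_h-1+\epsilon}.\tag{S12}$$

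Every $v\in T$ has $x_v^t\ge t^{-w_v-o(1)}$. For linked $v$, this follows from (S11). For unlinked $v$, (S2) gives $u_v(p^t)\le C/t$, so $x_v^t\ge c/\log t$. This proves (S12) if $w_g+w_h<1$.

In Steps 2 to 4, assume $w_g+w_h=1$. Both groups are then linked, and by (S10),

$$q_t:=e^{-z_g(t)-z_h(t)}=t^{-1+o(1)},\qquad\sum_tq_t=\infty .$$

**Step 2. The interaction lowers the bound.** Fix a large $t_0$. Starting from $\delta^{t_0}=0$ and $M_{t_0}=0$, define

$$\varphi_t=c_0e^{-2}q_te^{\delta_g^t+\delta_h^t},\qquad M_{t+1}=M_t+\varphi_t,$$

$$\delta_v^{t+1}=\delta_v^t+f_v(z(t))-f_v(z(t)-\delta^t)+\eta_v\varphi_t\,\mathbf 1[v\in\{g,h\}].$$

Stop at the first time $t_1\le\infty$ with $\max_v\delta_v^{t_1}>(\gamma/4)\log t_1$. The mean value theorem, applied on each arc, gives

$$f_v(z(t))-f_v(z(t)-\delta^t)=\eta_v\sum_{v'}k_{vv'}^t(\delta_{v'}^t-\delta_v^t),\tag{S13}$$

with $k^t$ symmetric and nonnegative. While $0\le\delta_v^t\le(\gamma/4)\log t$ for all $v$, its entries are $O(t^{-1+\gamma/4})$. For large $t_0$, therefore, $\eta_v\sum_{v'}k_{vv'}^t\le1/2$. By induction, $\delta^t\ge0$ up to and including time $t_1$.

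Let $\psi_t=\sum_{j=t_0}^{t-1}j^{-1-\gamma/8}$, which is at most one for large $t_0$. We claim

$$\theta_v^t\le z_v(t)-\delta_v^t+\psi_t\qquad(t_0\le t\le t_1).\tag{S14}$$

At $t_0$ this is (S11). For $t<t_1$, apply Lemma S4 with the right side as $\zeta$ and with $\kappa=Ct^{-1+\gamma/4}$. Its error and that of (S9) total $O(t^{-1-\gamma/4})$, which is less than $\psi_{t+1}-\psi_t$. The term subtracted at $v\in\{g,h\}$ is at least $\eta_v\varphi_t$. The recursion for $\delta$ now gives (S14) at $t+1$.

**Step 3. A fixed share of the decrease stays at $g$ and $h$.** Let $n$ be the number of linked groups, and put

$$\Lambda=\frac{\max_v\eta_v}{\min_v\eta_v},\qquad\rho=\frac1{2+2\Lambda},\qquad\omega_t(A)=\sum_{v\in A}\frac{\delta_v^t}{\eta_v}.$$

We claim that, for $t\le t_1$,

$$\omega_t(A)\ge\rho^{\,n-|A|}M_t\quad\text{for every set }A\text{ of linked groups that meets }\{g,h\}.\tag{S15}$$

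The exchange (S13) conserves the total of $\omega$. This total therefore lies in $[M_t,2M_t]$, which proves the claim for the full set.

For a proper subset, use induction on $t$, and put $m=\rho^{n-|A|}M_t$. If $\omega_t(A)\ge2m$, the exchange leaves at least $m$, because each vertex keeps at least half its value. If $\omega_t(A)<2m$, apply the hypothesis to $A\cup\{v'\}$ for any $v'\notin A$. It gives $\delta_{v'}^t/\eta_{v'}\ge m/\rho-2m=2\Lambda m$. Hence $\delta_{v'}^t\ge\delta_v^t$ for all $v\in A$, and the exchange does not reduce $\omega_t(A)$. In both cases the last term of the recursion adds at least $\varphi_t$. This proves (S15).

Taking singletons gives $\delta_g^t,\delta_h^t\ge cM_t$, with $c$ independent of $t_0$.

**Step 4. The recursion stops.** Suppose $t_1=\infty$. Then $\varphi_t\le Cq_tt^{\gamma/2}\le1$ for $t\ge t_0$. By Step 3, $\varphi_t\ge cq_te^{cM_t}$. Hence

$$\sum_{t\ge t_0}q_t\le C\sum_{t\ge t_0}(M_{t+1}-M_t)e^{-cM_t}\le C\int_0^\infty e^{-cm}\,dm<\infty,$$

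a contradiction. At time $t_1$, the stopping condition and the bound on the total of $\omega$ give $M_{t_1}\ge c\log t_1$. By (S14) and (S15),

$$\theta_v^{t_1}\le(w_v-c+o(1))\log t_1\qquad(v\in\{g,h\}).$$

Since $w_g,w_h$ are positive and sum to one, and $t_0$ is arbitrarily large, this proves (S12).

**Step 5. Both groups learn to report.** For each arc $(g,r)$, (S11) and Lemma S3 give $p_r^t\le e^{z_r(t)}\le Ce^{z_g(t)}/t$. Whether or not $g$ is linked, (S2) therefore gives

$$u_g(p^t)\le-cx_h^t+t^{\,w_g-1+\epsilon/2},$$

and symmetrically for $h$. Take a large $t_1$ satisfying (S12). The exponent above is negative because $x_h^{t_1}<1$. For $t\ge t_1$, the last term is thus at most $t_1^{-\epsilon/2}x_h^{t_1}\le cx_h^{t_1}/2$.

By induction, $x_g^t$ and $x_h^t$ increase from $t_1$ onward, and both derivatives stay below a negative constant. Hence $p_g^t,p_h^t=O(1/t)$. This completes the proof of Theorem 1(a). ∎

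### A.5 The groups that stay silent

Gradient ascent need not preserve order when the step size is large. It does preserve lower bounds that lie near a corner.

**Lemma S5.** *There is a $K_1$ such that, if $\theta^t\ge\zeta$ and $K_1\le|\zeta_v|<\infty$, then*

$$\theta_v^{t+1}\ge\zeta_v+\eta_v\sigma'(\zeta_v)\,u_v(\sigma(\zeta)).$$

*Other coordinates of $\zeta$ may equal $-\infty$.*

*Proof.* Put $\Phi(s)=s+\eta_v\sigma'(s)u_v(\sigma(\zeta))$. Monotonicity gives $\theta_v^{t+1}\ge\Phi(\theta_v^t)$. There is a uniform bound $|\Phi(s)-s|\le K$, so $\Phi(\theta_v^t)\ge\Phi(\zeta_v)$ when $\theta_v^t\ge\zeta_v+2K$. On $[\zeta_v,\zeta_v+2K]$, the function $\Phi$ is increasing for large $K_1$, since $|\sigma''(s)|\le e^{-|s|}$. ∎

*Proof of Theorem 1(b) for gradient ascent.* Let $S=P\cup T$ be the residue. Any two neighbors in $T$ are both linked, since otherwise their first weights would sum to less than one and (R2) would apply. Fix a solution $z$ of the flow. By (S10), the sequence

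$$\xi_t=t^{-1-\gamma}+\sum_{g,h\in T\text{ neighbors}}e^{-z_g(t)-z_h(t)}$$

is summable. Put $\psi_t=C_0\sum_{j\ge t}\xi_j$, and define, for $t\ge t_0$,

$$\zeta_v(t)=\begin{cases}\log\big((1-\epsilon_1)\eta_vu_v(S)\,t\big)&v\in P,\\ -\log\big((1+\epsilon_1)\eta_v|u_v(S)|\,t\big)&v\in N,\\ z_v(t)+\psi_t&v\text{ linked},\\ L&v\in T\text{ unlinked},\\ -\infty&v\in Z\text{ unlinked}.\end{cases}$$

We choose $\epsilon_1>0$ small, then $L$ and $C_0$ large, and finally $t_0$ large, with $\psi_{t_0}\le1$. The point $\sigma(\zeta(t))$ is within $e^{-L}+o(1)$ of $\mathbf 1_S$ in each coordinate. We verify, for every finite coordinate, that

$$I_v(t):=\eta_v\sigma'(\zeta_v(t))\,u_v(\sigma(\zeta(t)))\ \ge\ \zeta_v(t+1)-\zeta_v(t).\tag{S16}$$

*Untied groups.* For $v\in P$,

$$I_v(t)=\frac{1+O(e^{-L})+o(1)}{(1-\epsilon_1)t}\ge\log(1+1/t).$$

For $v\in N$,

$$I_v(t)=-\frac{1+O(e^{-L})+o(1)}{(1+\epsilon_1)t}\ge-\log(1+1/t).$$

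*Unlinked $g\in T$.* This group has no tied neighbor. If it has no neighbor at all, (S1) gives $u_g\ge0$ everywhere. Otherwise, (S5) gives

$$t\,u_g(\sigma(\zeta(t)))\ge-\sum_{v\text{ a neighbor of }g}\frac{H_{gv}}{\eta_vu_v(S)}-C(\epsilon_1+e^{-L})-o(1).$$

The sum is strictly negative because (R3) does not apply. So $I_g(t)\ge0$.

*Linked groups.* At $\sigma(\zeta(t))$, for linked $r\in Z$ and $g\in T$,

$$X_r\le\sum_{h\in T\text{ linked}}H_{hr}e^{-\zeta_h(t)}+\frac Ct=O(t^{-\gamma}),\qquad X_g\le\sum_{h\in T\text{ linked}}H_{gh}e^{-z_h(t)}+\frac Ct .$$

Moreover, $\sigma'(\zeta_v)=e^{-|\zeta_v|}(1+O(t^{-\gamma}))$ for linked $v$, and $\sigma(\zeta_r)=e^{\zeta_r}(1+O(t^{-\gamma}))$. Using (S5) for $g$ and the lower bound in (S1) for $r$, we obtain

$$I_v(t)\ge f_v(z(t))-C\xi_t .$$

The constant does not depend on $C_0$, since $0\le\psi_t\le1$. By (S9), the right side of (S16) is $f_v(z(t))+O(t^{-2})-C_0\xi_t$. So (S16) holds for large $C_0$.

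By Lemma S5 and induction, $\theta^0\ge\zeta(t_0)$ implies $\theta^t\ge\zeta(t_0+t)$ for all $t$. Choose $L$ and $t_0$ so large that $\sigma(\zeta_g(t))\ge1-\varepsilon$ on $S$ for all $t\ge t_0$, and $\sigma(\zeta_r(t_0))\le\varepsilon$ outside $S$. For small $\beta$, every start in the statement then lies above $\zeta(t_0)$.

Untied and linked groups in $S$ tend to one. Unlinked groups in $T$ have nonnegative derivatives along the trajectory, so their probabilities converge. The other groups tend to zero by part (a). If $T$ is empty, we may instead set $\zeta_r=-\infty$ for all $r\notin S$, which removes the assumption on their starts. ∎

*Proof of Theorem 1(c).* The first two statements follow from (a) and (b). Suppose two removal orders give residues $S$ and $S'$. From a start close enough to silence, probabilities tend to zero outside $S$ and stay at least $1/2$ on $S'$. Hence $S'\subseteq S$, and symmetry gives equality. No rule involves $\eta$.

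There are at most $|\mathcal G|$ removals, and each weight computation has at most $|\mathcal G|$ levels. A level requires one convex quadratic program and one linear program per arc to test its multiplier. The objective coefficients are sums of the original numbers $1/\lambda_v$, so their sizes do not compound across levels. Rational linear and convex quadratic programs can be solved exactly in polynomial time [7]. ∎

### A.6 Local maxima, examples and recovery time

*Proof of Proposition 2.* Let $p$ be a local maximum. We show along the removals that it vanishes outside the current set. If $p_g>0$, then $u_g(p)\ge0$. By (S1), this is impossible when (R1) removes $g$. If (R2°) removes $g,h$ and $p_g>0$, then (S1) forces $p_h=1$, and in turn $p_g=1$. Lowering these coordinates together makes their derivatives strictly negative by (S1), and so increases $J$. This contradiction shows that $p_g=0$, and likewise $p_h=0$.

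Removing a neighbor strictly lowers a group's derivative at the corner. So (R1) and (R2°) keep $Z$ empty. At the residue, derivatives near $\mathbf 1_S$ are positive on $P$ and negative on $N$. Moving those coordinates to one and zero does not decrease $J$. On the resulting face, $X_g=0$ for $g\in T$, so $u_g=0$ by (S1) and $J$ is constant. Thus $\mathbf 1_S$ is a local maximum.

While $Z$ is empty, all weights vanish and (R2) coincides with (R2°). The procedure for gradient ascent can therefore make all these removals first. ∎

*Proof of Corollary 3.* At $S=\mathcal G$ we have $u_g(S)=B-D_g$, and the neighbors of $g$ are all the other groups. After any removal, every remaining derivative is $-D_g<0$, so only the first removal matters. Rule (R1) applies if some $D_g>B$. Otherwise, (R2°) and (R2) apply exactly when at least two groups are tied. If exactly one is tied, (R3) applies because all terms of its sum are positive. ∎

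*Proof of Proposition 4.* Let $\Gamma_1$ be one arc, with scaling $s$ at its tail and $1$ at its head, and mark the tail. Its first weight is $s/(1+s)$.

Form $\Gamma_{j+1}$ by replacing each vertex $v$ of $\Gamma_j$ with vertices $v^+,v^-$ of scaling $2\lambda_v$. Include every arc $(v^+,v^-)$, and include $(v^+,r^-)$ for each arc $(v,r)$ of $\Gamma_j$. Mark the plus copy of the marked vertex.

The first weights of $\Gamma_{j+1}$ are $\pm1/2$, as certified by multipliers $1/(4\lambda_v)$ on the arcs $(v^+,v^-)$. All arcs are tight. In any multiplier vector, the values on the other arcs form a circulation on the acyclic graph $\Gamma_j$, and so vanish. Contraction therefore returns $\Gamma_j$ with its original scalings. The marked vertex $g^*$ of $\Gamma_d$ has the stated weights.

Every vertex of $\Gamma_d$ is a source or a sink. Make each a group, and add a hub group. Give $g^*$ two agents and every other group one. Add tasks of benefit one: one for each arc, one between each source and the hub, and one for the two agents of $g^*$. Set deterrence equal to the degree in $\Gamma_d$ at each sink, to $3$ at $g^*$, to $1$ at every other source, and to the number of sources minus $1/2$ at the hub.

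Each sink is tied. A source's derivative at the current corner equals its number of remaining adjacent sinks. Thus (R3) removes the sinks one at a time. The tie graph is then $\Gamma_d$, and $(g^*,g^*)$ is the only pair of neighbors in $T$. If $s>1$, no rule applies. If $s\le1$, (R2) removes $g^*$, and (R1) removes the hub and then all other sources. ∎

*Proof of Proposition 5.* (a) Let $y$ be the logit for natural-gradient ascent, and the variable in (S6) for gradient ascent. Its initial value $y^0$ is $\Theta(\log(1/\beta))$ or $\Theta(1/\beta)$, respectively. Its increments are bounded, which gives the lower bound.

By (S1), there is an $\epsilon_0<1/2$ such that each group's $y$ falls by at least $c$ per step once all earlier groups in the removal order are below $\epsilon_0$. Suppose the first $j$ groups stay below $\epsilon_0$ from time $t_j$. The next has $y\le y^0+Ct_j$ at that time, so we can take $t_{j+1}\le C(1+y^0+t_j)$. Induction gives $\tau=O(y^0)$.

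(b) Let $S\ne\varnothing$ be the set where (R1) stops. While $x_g\le4\beta$ throughout $S$, (S1) gives $u_g\ge-C\beta$ on $S$. Each logit in $S$ then falls by at most $C\beta$ per step under natural-gradient ascent, and by at most $C\beta^2$ under gradient ascent. To leave this region, one of them must fall by at least $\log4$.

(c) Finiteness follows from Corollary 3. While $x_1\le4\beta$, the other probabilities increase and have derivatives at least $c$. By (S6) and $px\le2/|y|$, they satisfy $x_h^t\le C/(\beta^{-1}+t)$. Hence (S1) gives $u_1(p^t)\ge-C/(\beta^{-1}+t)$. By time $t$, the logit $\theta_1$ has fallen by at most $C\beta(1+\log(1+\beta t))$. For this to reach $\log4$, we need $t\ge e^{\Omega(1/\beta)}$. ∎
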